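\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\DeclareMathOperator{\sat}{sat}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{\LARGE \bf Pulse Tracking and Internal Stability for an Unstable
First Order Plant: A Counterexample, and a Short Proof for Controllers
Differentiable at the Origin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sznaier and Bozdag state the following theorem for the plant $1/(z-a)$,
$a>1$: a continuous finite memory controller that is input/output
stabilizing and tracks every rectangular pulse of amplitude $r_o$ with
error norm $|r_o|\sqrt2$ cannot be internally stabilizing. Stability here
means finite $\ell^\infty$ gain with no bias term. We show that this
statement is false: a piecewise linear controller with one step of memory
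meets its hypotheses and is internally stabilizing. We then prove the
statement under the additional assumption that the controller is
differentiable at the origin. The proof is short, and its only tool is the
chain rule. Finally, we show that no regularity is needed if the tracking
requirement is extended from pulses to all finitely supported references.
\end{abstract}

\section{Introduction}

Direct policy optimization tunes a controller on a performance index
without first identifying the plant, and it comes with guarantees for
several classical problems \cite{Fazel,Hu}. Sznaier and Bozdag \cite{SB}
exhibited a pulse tracking problem in which the optimal linear
time-invariant (LTI) controller cancels an unstable pole. Their main
theorem \cite[Theorem 1]{SB} asserts that every continuous finite memory
controller with the same performance also loses internal stability. For
twice differentiable controllers, their argument treats the Taylor
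remainder as a disturbance and compares the linearized loop with the
solution of a model matching problem, obtained from the Youla
parameterization. Continuous controllers are then treated by polynomial
approximation.

The goal of this paper is to simplify that proof. \emph{The theorem cannot
be proved at its stated strength, because it is false for continuous
controllers} (Theorem \ref{teo:counter}). We prove it instead for all
controllers that are differentiable at the origin (Theorem
\ref{teo:main}), a class that contains the twice differentiable ones. The
proof rests on two observations. Meeting the cost for pulses of every
width forces steps to be tracked exactly after one sample, and the
controller cannot distinguish a constant disturbance from an exponentially
growing reference. No optimal control problem has to be solved, and no
remainder has to be bounded over an infinite horizon.

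Several of the ideas have precedents. Linearization is used in \cite{SB},
and was used earlier in \cite{DS} to show that smooth nonlinear
controllers do not improve the rejection of bounded disturbances. General
nonlinear controllers are known to outperform linear ones in $L_1$ control
\cite{Stoorvogel}, in avoiding overshoot \cite{Zhao}, and in constrained
regulation \cite{CE}. Our counterexample is stable because it corrects a
stabilizing law by a term that is bounded in terms of a reconstructed
disturbance. This mechanism underlies the policy parameterizations in
\cite{NSLS} and, most closely, \cite{MAD}. We are not aware of an earlier
correction or another proof of \cite[Theorem 1]{SB}. None of the cited
results is used in our proofs.

Section \ref{sec:notation} fixes the notation. Section \ref{sec:example}
contains the counterexample and the corrected theorem. Section
\ref{sec:variants} examines how far the hypotheses and the conclusion can
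be changed, and Section \ref{sec:conclusions} concludes.

\section{Notation and Definitions}\label{sec:notation}

Signals are real sequences that vanish for $k<0$. We write
$\|x\|_2^2\doteq\sum_k x_k^2$, $\|x\|_\infty\doteq\sup_k|x_k|$ and
$\Delta x_k\doteq x_k-x_{k-1}$. The $\ell^\infty$ norm of a pair of
signals is the larger of the two norms. The truncation $(x)_\tau$ agrees
with $x$ up to time $\tau$ and is zero afterwards. The \emph{step} of
amplitude $r_o$ equals $r_o$ for all $k\ge0$. The \emph{pulse} of
amplitude $r_o$ and width $n\ge1$ equals $r_o$ for $0\le k<n$ and is zero
otherwise. For $L\ge0$, $\sat_L(x)\doteq\max\{-L,\min\{x,L\}\}$.

\begin{definition}\label{def:gain}
A mapping $H$ between signals has \emph{finite gain} if, for some
$\gamma\ge0$, $\|(Hx)_\tau\|_\infty\le\gamma\|(x)_\tau\|_\infty$ for all
$x$ and $\tau$. As in \cite{SB}, no bias term is allowed.
\end{definition}

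\begin{definition}
Consider a loop with reference $r$, input disturbance $w$, control $u$ and
tracking error $e$. It is \emph{internally stable} if
$(r,w)\mapsto(u,e)$ has finite gain.
\end{definition}

\section{The first order example}\label{sec:example}

Fix $a>1$. The plant $1/(z-a)$, with the disturbance added to its input,
is described by
\begin{equation}\label{eq:plant}
y_{k+1}=ay_k+u_k+w_k,\quad y_0=0,\quad e_k=r_k-y_k .
\end{equation}
A controller with memory $m$ has the form
\begin{equation}\label{eq:controller}
u_k=f_u(u_{k-1},\dots,u_{k-m},e_k,\dots,e_{k-m}),\quad k\ge0 .
\end{equation}
Theorem 1 of \cite{SB} asserts that the loop is not internally stable if
$f_u$ is continuous and the following hold when $w=0$:
\begin{enumerate}
\item[(i)] the mapping $r\mapsto(u,e)$ has finite gain;
\item[(ii)] every pulse, of any amplitude $r_o$ and width $n$, gives
$\|e\|_2=|r_o|\sqrt2$.
\end{enumerate}
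We consider in turn (A) the LTI controller behind this assertion, (B)
continuous controllers, and (C) controllers differentiable at the origin.

\subsection{The LTI controller that cancels the pole}

Define
\begin{equation}\label{eq:d}
d_k\doteq e_k-ae_{k-1}+u_{k-1},
\end{equation}
a quantity available to any controller with $m\ge1$. Eliminating $y$ from
\eqref{eq:plant} shows that, whatever the controller,
\begin{equation}\label{eq:dinput}
d_k=r_k-ar_{k-1}-w_{k-1}.
\end{equation}
The controller $(z-a)/(z-1)$ found in \cite{SB} is simply $u_k=d_k$. When
$w=0$, \eqref{eq:plant} and \eqref{eq:dinput} give
\begin{equation}\label{eq:induction}
y_k=r_{k-1}\ \text{ and }\ u_k=d_k\quad\Longrightarrow\quad y_{k+1}=r_k .
\end{equation}
Thus this controller yields $e=\Delta r$, and satisfies (i) and (ii).

To see why it is fragile, note that \eqref{eq:controller} and \eqref{eq:d}
determine $e$ and $u$ recursively from $d$. Let
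$\rho_k\doteq(a^k-1)/(a-1)$ for $k\ge0$. The two inputs
\begin{equation}\label{eq:equivalent}
\begin{aligned}
&r=0, && w_k=-\epsilon\quad(k\ge0),\\
&r=\epsilon\rho, && w=0
\end{aligned}
\end{equation}
both give $d_0=0$ and $d_k=\epsilon$ for $k\ge1$. Hence \emph{they produce
the same error for every controller} \eqref{eq:controller}. For $u_k=d_k$
this error is $e_{N+1}=\epsilon(\rho_{N+1}-\rho_N)=\epsilon a^N$.

\subsection{Continuous nonlinear controllers}

Here we show that the assertion fails. The idea is to apply $u_k=d_k$
whenever this value is within $a|d_k|$ of the stabilizing action $ae_k$,
and to clip it otherwise. Pulses never activate the clipping.

\begin{theorem}\label{teo:counter}
For every $a>1$, the controller
\begin{equation}\label{eq:clip}
u_k=ae_k+\sat_{a|d_k|}(d_k-ae_k),
\end{equation}
with $d_k$ given by \eqref{eq:d}, has the form \eqref{eq:controller} with
$m=1$ and $f_u$ continuous and piecewise linear. It satisfies (i) and
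(ii), and the mapping $(r,w)\mapsto(u,e)$ has gain at most $a(a+2)^2$.
\end{theorem}

\begin{proof}
The right side of \eqref{eq:clip} is built from linear functions of
$(u_{k-1},e_k,e_{k-1})$ by sums, maxima and minima, so it is continuous
and piecewise linear.

\emph{Stability.} Let $|r_k|,|w_k|\le\mu$ for $k\le\tau$, and put
$D\doteq(a+2)\mu$. For $k\le\tau$ we have $|d_k|\le D$ by
\eqref{eq:dinput}, and hence $|u_k-ae_k|\le aD$ by \eqref{eq:clip}. Since
$e_k=d_k-(u_{k-1}-ae_{k-1})$,
\[
|e_k|\le(a+1)D,\qquad |u_k|\le a|e_k|+aD\le a(a+2)D .
\]
This proves the gain bound and, with $w=0$, condition (i).

\emph{Tracking.} Let $r$ be a pulse and $w=0$. We show by induction that
$y_k=r_{k-1}$, which holds at $k=0$. If it holds at $k$, then
$e_k=r_k-r_{k-1}$ and $d_k=r_k-ar_{k-1}$, so
\[
d_k-ae_k=(1-a)r_k .
\]
For $k\ge n$ this is zero. For $k<n$, $d_k$ is either $r_o$ or $(1-a)r_o$,
and in both cases $(a-1)|r_o|\le a|d_k|$. Hence the clipping is inactive,
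$u_k=d_k$, and $y_{k+1}=r_k$ by \eqref{eq:induction}. It follows that
$e=\Delta r$, whose norm is $|r_o|\sqrt2$.
\end{proof}

\begin{remark}
The counterexample does not depend on how the loop is read. It meets (ii)
for all amplitudes and widths, and hence for any subset of them. If the
controller stores the perturbed action $u_{k-1}+w_{k-1}$ in place of
$u_{k-1}$, it computes $r_k-ar_{k-1}$ in place of $d_k$. This is also
bounded by $D$, so the same estimates hold.
\end{remark}

\subsection{Controllers differentiable at the origin}

The assertion becomes true if $f_u$ is differentiable at the single point
$0$. Continuity elsewhere and condition (i) are then unnecessary, and (ii)
is needed only as an inequality for small positive amplitudes.

\begin{theorem}\label{teo:main}
Let $f_u$ be (Fr\'echet) differentiable at $0$, and let $\delta>0$.
Suppose that, with $w=0$, $\|e\|_2\le r_o\sqrt2$ for the pulses of all
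widths $n\ge1$ and all amplitudes $0<r_o<\delta$. Then, with $r=0$, the
mapping $w\mapsto e$ does not have finite gain. In particular, the loop is
not internally stable.
\end{theorem}

\begin{proof}
We may assume $f_u(0)=0$, since otherwise zero inputs already give
$e_1\ne0$.

\emph{Steps are tracked exactly.} Let $w=0$, and let $s$ be the error for
the step of amplitude $r_o\in(0,\delta)$, so that $s_0=r_o$. Since $y_k$
depends only on $r_0,\dots,r_{k-1}$, the error for the pulse of width $n$
begins with $s_0,\dots,s_{n-1},s_n-r_o$. Therefore
\begin{equation}\label{eq:budget}
\sum_{k=1}^{n-1}s_k^2+(s_n-r_o)^2\le r_o^2\qquad\text{for all }n\ge1 .
\end{equation}
In particular $\sum s_k^2$ converges, so $s_n\to0$. Letting $n\to\infty$
in \eqref{eq:budget} gives $s_k=0$, that is $y_k=r_o$, for all $k\ge1$.

\emph{Steps determine the derivative.} Keep $w=0$ and fix $N$. By the
chain rule, $y_{N+1}-r_N$ is a function of $(r_0,\dots,r_N)$ that vanishes
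and is differentiable at $0$. By the previous paragraph and time
invariance, it also vanishes at the delayed steps
$r_o(0,\dots,0,1,\dots,1)$, $0<r_o<\delta$. These $N+1$ directions span
$\mathbb R^{N+1}$, so its derivative at $0$ is zero.

\emph{The gain is infinite.} For $r=\epsilon\rho$ we thus have
$y_{N+1}=\epsilon\rho_N+o(\epsilon)$ as $\epsilon\to0$, and so
\[
e_{N+1}=\epsilon a^N+o(\epsilon).
\]
By \eqref{eq:equivalent}, the same error results from $r=0$ and a
disturbance of norm $|\epsilon|$. Letting $\epsilon\to0$, any gain bound
$\gamma$ satisfies $\gamma\ge a^N$. As $N$ is arbitrary and $a>1$, no such
bound exists.
\end{proof}

\section{Possible variants of the theorem and their
limitations}\label{sec:variants}

The results above are complete as they stand. We now examine the role of
each assumption in Theorem \ref{teo:main}.

\smallskip
\noindent\emph{Enlarging the class of references:}
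For a pulse, $|r_o|\sqrt2=\|\Delta r\|_2$. If the cost $\|\Delta r\|_2$ is
required for all finitely supported references, the conclusion holds for
every controller, continuous or not. The controller $u_k=d_k$ meets this
requirement.

\begin{theorem}\label{teo:all}
Let $f_u$ be arbitrary. Suppose that, with $w=0$,
$\|e\|_2\le\|\Delta r\|_2$ for every finitely supported $r$. Then $r=0$
and $w_k=-\epsilon$ $(k\ge0)$ give $e_{N+1}=\epsilon a^N$ for all $N\ge0$.
\end{theorem}

\begin{proof}
By \eqref{eq:equivalent}, it suffices to show that $y_k=r_{k-1}$ for every
$r$ when $w=0$. This holds at $k=0$; assume it for all $k\le N$. Given
$r_0,\dots,r_N$, continue the reference with the constant value $r_N$,
which does not affect $y_{N+1}$, and let $s$ be the resulting error. Apply
the hypothesis to this reference, set to zero from time $n>N$ on. The
terms with $k\le N$ on the two sides are equal by the induction
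hypothesis, which leaves
\[
\sum_{k=N+1}^{n-1}s_k^2+(s_n-r_N)^2\le r_N^2 .
\]
As in \eqref{eq:budget}, $s_n\to0$, and letting $n\to\infty$ gives
$s_{N+1}=0$. Hence $y_{N+1}=r_N$.
\end{proof}

\smallskip
\noindent\emph{Allowing a larger cost:}
For controllers differentiable at the origin, the exact threshold is the
value $a\sqrt2$ that appears in the LTI analysis of \cite{SB}.

\begin{theorem}\label{teo:sharp}
Theorem \ref{teo:main} remains true, under its other assumptions, if
$\sqrt2$ is replaced by any $c<a\sqrt2$. It fails for $c=a\sqrt2$.
\end{theorem}

\begin{proof}
Suppose that $\|e\|_2\le cr_o$ for the pulses in question and that
$w\mapsto e$ has finite gain, so that $f_u(0)=0$. Let $h_k$ be the
derivative of the step error $s_k$ with respect to $r_o$ at $0$; thus
$h_0=1$. Expanding $r$ in delayed steps shows that, for $w=0$, the
derivative of $r\mapsto e_k$ at $0$ is
$r\mapsto\sum_{j=0}^k h_{k-j}\Delta r_j$.

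Apply this to pulses. Letting $r_o\to0$ on each finite horizon gives
$\sum_k(h_k-h_{k-n})^2\le c^2$ for all $n$. The terms with $k<n$ show that
$\|h\|_2<\infty$. Then $\sum_kh_kh_{k-n}\to0$ as $n\to\infty$, so
$2\|h\|_2^2\le c^2$.

For the inputs \eqref{eq:equivalent} we get
$e_{N+1}=\epsilon a^N\sum_{k=0}^Nh_ka^{-k}+o(\epsilon)$, so finite gain
forces $\sum_{k\ge0}h_ka^{-k}=0$. By the Cauchy--Schwarz inequality,
\[
1=\Big(\sum_{k\ge1}h_ka^{-k}\Big)^2\le\frac{\|h\|_2^2-1}{a^2-1}.
\]
Hence $\|h\|_2\ge a$ and $c\ge a\sqrt2$.

For the second claim, take the controller
$\frac{(a^2+a-1)z-a^2}{a(z-1)}$ of \cite{SB}. The characteristic
polynomial of the loop is $z(az-1)$, so the loop is internally stable. The
transfer function from $\Delta r$ to $e$ is $a(z-a)/(az-1)$, which has
modulus $a$ on the unit circle. Every pulse therefore costs
$a|r_o|\sqrt2$.
\end{proof}

\smallskip
\noindent\emph{Using a single pulse width:}
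One width is not enough in general, even for LTI controllers. The law
$u_k=(a-1/a)e_k$ is internally stabilizing, with closed loop pole $1/a$.
Its sensitivity $(z-a)/(z-1/a)$ has modulus $a$ on the unit circle, so a
pulse of width one costs $a|r_o|$. For $a=\sqrt2$ this is the cost in
(ii). The value $a|r_o|\sqrt2$ must therefore be read as the optimal worst
case over all widths.

\smallskip
\noindent\emph{Approximating the controller:}
The passage from smooth to continuous controllers in \cite{SB} absorbs a
uniformly small approximation error into the disturbance. This introduces
a bias term, and a bound with a bias term says nothing about the
linearization. To see this, raise the clipping level in \eqref{eq:clip} to
$a|d_k|+b$, with $b>0$. This changes $f_u$ by at most $b$ everywhere, and
adds at most $(a+1)b$ to the bounds on $|e_k|$ and $|u_k|$. However, near
the origin the new controller is exactly the canceling law $u_k=d_k$, no
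matter how small $b$ is.

The same example shows that Theorem \ref{teo:main} cannot be strengthened
to produce unbounded signals. The new controller is differentiable at $0$
and still satisfies (ii). It also satisfies (i). Indeed, if
$(a-1)\|(r)_\tau\|_\infty\le b$, the induction in Theorem
\ref{teo:counter} shows that the clipping is inactive up to time $\tau$;
otherwise the bias is at most $(a^2-1)\|(r)_\tau\|_\infty$. Yet all
bounded inputs $(r,w)$ give bounded outputs. The absence of a bias term in
Definition \ref{def:gain} is thus essential.

\section{Conclusions}\label{sec:conclusions}

For the plant $1/(z-a)$, $a>1$, tracking all pulses with cost
$|r_o|\sqrt2$ rules out finite gain internal stability when the controller
is differentiable at the origin, but not when it is merely continuous. The
warning of \cite{SB} about model agnostic optimization remains in force.
The controllers $u_k=d_k$ and \eqref{eq:clip} produce identical signals on
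every pulse, and only the second is internally stabilizing, so no index
computed from noiseless pulse responses can separate them. The controller
\eqref{eq:clip} was built using the value of $a$. We do not know whether a
model agnostic search can be made to find such a controller reliably.

\begin{thebibliography}{9}

\bibitem{Fazel}
M.~Fazel, R.~Ge, S.~Kakade, and M.~Mesbahi, ``Global convergence of policy
gradient methods for the linear quadratic regulator,'' in \emph{Proc. Int.
Conf. Machine Learning}, 2018.

\bibitem{Hu}
B.~Hu, K.~Zhang, N.~Li, M.~Mesbahi, M.~Fazel, and T.~Ba\c{s}ar, ``Toward a
theoretical foundation of policy optimization for learning control
policies,'' \emph{Annu. Rev. Control Robot. Auton. Syst.}, vol.~6, 2023.

\bibitem{SB}
M.~Sznaier and M.~Bozdag, ``Challenges in model agnostic controller
learning for unstable systems,'' arXiv:2505.11641, 2025.

\bibitem{DS}
M.~A. Dahleh and J.~S. Shamma, ``Rejection of persistent bounded
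disturbances: Nonlinear controllers,'' \emph{Systems \& Control Letters},
vol.~18, 1992.

\bibitem{Stoorvogel}
A.~A. Stoorvogel, ``Nonlinear $L_1$ optimal controllers for linear
systems,'' \emph{IEEE Trans. Automat. Control}, vol.~40, no.~4,
pp.~694--696, 1995.

\bibitem{Zhao}
G.~Zhao, D.~Ne\v{s}i\'c, Y.~Tan, and C.~Hua, ``Overcoming overshoot
performance limitations of linear systems with reset control,''
\emph{Automatica}, vol.~101, 2019.

\bibitem{CE}
G.~C. Calafiore and L.~El Ghaoui, ``Implicit neural networks as static
controllers: Certificates and performance separation,'' arXiv:2607.11122,
2026.

\bibitem{NSLS}
L.~Furieri, C.~L. Galimberti, and G.~Ferrari-Trecate, ``Neural system level
synthesis: Learning over all stabilizing policies for nonlinear systems,''
arXiv:2203.11812, 2022.

\bibitem{MAD}
L.~Furieri \emph{et al.}, ``MAD: A magnitude and direction policy
parametrization for stability constrained reinforcement learning,''
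arXiv:2504.02565, 2025.

\end{thebibliography}

\end{document}
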